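# Inference on Winners without Normality

Claude

*Autonomous unpublished manuscript*

Andrews, Kitagawa, and McCloskey (2024), henceforth AKM, correct the winner's curse with a truncated normal pivot. Their correction has exact conditional coverage for normal estimates with known variance. This paper shows that, when the options are sampled independently, normality can be dropped at no first-order cost. We construct a lower confidence bound for the winner's mean whose conditional coverage holds at every sample size, for every distribution of nonnegative outcomes with a finite mean, however unlikely the winner was to win. The bound uses no randomization, held-out data, or tuning parameter, and it agrees with the AKM bound up to $o_p(n^{-1/2})$.

Section A describes the setting and shows that the normal approximation can have conditional coverage tending to zero. Section B states the main result, a distribution-free truncated pivot. Section C constructs upper bounds for bounded outcomes. Section D establishes asymptotic equivalence with the normal-theory procedures. Section E shows that with bounded outcomes and tied options, the shortest expected length compatible with conditional coverage is of order $(\log n)/\sqrt n$, and finds the exact constant. Section F contains the proofs.

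## A Setting and the Normal Approximation

This section introduces the coverage requirement and reviews what is known about meeting it. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $\alpha\in(0,1)$.

### A.1 Conditional Coverage

**Assumption 1**
For each option $\theta$ in a finite set $\Theta$ we observe $n_\theta\ge2$ iid draws from a distribution $P_\theta$ on $[0,\infty)$ with finite mean $\mu(\theta)$. The samples are independent across options.

The winner $\hat\theta$ has the largest sample mean, with ties broken by a fixed ordering. This setting includes the charitable giving experiment in Appendix H of AKM, where outcomes are donations and are highly skewed. It also includes multi-site experiments with bounded outcomes and known assignment probabilities, if sites are ranked by inverse-propensity scores shifted to be nonnegative. It does not include correlated estimates, or targets other than the selection criterion. AKM allow both in the normal model, and we do not treat them here.

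We define each procedure for a fixed option $\theta$ and report it when $\hat\theta=\theta$. Write $Y_1,\dots,Y_n$ for the sample from $\theta$, with mean $\bar Y$, maximum $Y_{\max}$, and variance $\hat\sigma^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. Let $c$ be $n$ times the largest sample mean among the other options, and let
$$G=\sum_iY_i-c$$
be the winning margin. Given the other samples, $\{\hat\theta=\theta\}$ is either $\{G>0\}$ or $\{G\ge0\}$. We seek a bound $\hat\mu_\alpha$ with
$$Pr\{\hat\mu_\alpha>\mu(\theta)\mid\hat\theta=\theta\}\le\alpha\quad\text{whenever }Pr\{\hat\theta=\theta\}>0. \tag{1}$$
Appendix B of AKM explains why rare winners cannot be exempted from (1): an unknown reporting or implementation rule may single out exactly those winners.

### A.2 The Plug-In Bound

For a candidate mean $m$, let
$$T(m)=\frac{\sqrt n(\bar Y-m)}{\hat\sigma},\qquad D=\frac{G}{\hat\sigma\sqrt n},\qquad \pi(T,D)=\frac{1-\Phi(T)}{1-\Phi(T-D)}.$$
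The plug-in AKM bound $\hat\mu^N_\alpha$ solves $\pi(T(m),D)=\alpha$. It builds on Lee et al. (2016) and Fithian et al. (2014), and AKM show that its known-variance version is the optimal quantile-unbiased estimator in the normal model. Their asymptotic results multiply the conditional coverage error by $Pr\{\hat\theta=\theta\}$. This factor cannot be removed.

**Proposition 1**
Consider two options with $n$ Bernoulli outcomes each, with $\mu(1)=0.9$ and $\mu(2)=1089/1090$, and break ties in favor of option 2. For every $\alpha\ge0.001$,
$$Pr\{\hat\mu^N_\alpha>\mu(1)\mid\hat\theta=1\}\to1 .$$

**Earlier Work** Conditional inference for non-normal data has mostly been asymptotic; see Tian and Taylor (2017) and Tibshirani et al. (2018). Tian and Taylor (2018), Panigrahi (2023), and Bakshi et al. (2026) obtain asymptotic guarantees for rare selection events, but do so by randomizing the selection or holding out data. Sample splitting allows finite-sample guarantees, but it too changes which option wins. Zrnic and Fithian (2025) keep the original winner and allow nonparametric errors, but their coverage is unconditional. Neufeld et al. (2026) review this literature. None of these papers gives a bound for the full-sample winner that satisfies (1) under Assumption 1 and matches the normal-theory bound.

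## B A Distribution-Free Truncated Pivot

This section constructs the new bound. The pivot $\pi$ has the form $U/(U+B)$, where $U$ is the null probability above the observed statistic and $B$ is the null probability between the threshold and the statistic. Only the ratio matters, so both can be divided by the null density at the observed value. We construct sample versions of these two normalized quantities.

### B.1 Construction

Fix $m>0$ and $c\in\mathbb R$, and define
$$z_i=Y_i-m,\qquad S=\sum_iz_i,\qquad V=\sum_iz_i^2,\qquad t=c-nm .$$
In place of a constant variance we use the function
$$\tau(r)=V+2m(S-r)+m\,r^++Y_{\max}\,r^-. \tag{2}$$
It is positive for $r<S$, and also at $r=S$ if $V>0$. Let
$$v(s;\tau)=\int_t^s\frac1{\tau(r)}\exp\left(\int_r^s\frac{x}{\tau(x)}\,dx\right)dr\quad\text{for }s>t,\qquad v(s;\tau)=0\quad\text{for }s\le t .$$
For $i^*$ the index of a largest observation, set
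$$U=\int_0^\infty\prod_{j\ne i^*}(1-\lambda z_j)^+\,d\lambda,\qquad B=v(S-Y_{\max};\tau),\qquad p(m)=\frac U{U+B},$$
with $p(m)=1$ if $U=\infty$. The bound is
$$\hat\mu_\alpha=\inf\{m>0:p(m)>\alpha\}.$$

### B.2 Finite-Sample Validity

**Proposition 2**
Let $Y_1,\dots,Y_n$ be independent and nonnegative, with $E[Y_i]\le m$ for all $i$. For every $n\ge2$, $c\in\mathbb R$, and $\alpha\in(0,1)$,
$$Pr\{p(m)\le\alpha\}\le\alpha\,Pr\Big\{\sum_iY_i>c\Big\}.$$

The inequality has no remainder term, so it can be divided by an arbitrarily small selection probability. It allows discrete outcomes and infinite variances.

**Corollary 1**
Under Assumption 1, $\hat\mu_\alpha$ satisfies (1), for any number of options and any sample sizes.

The corollary uses only that $c$ is independent of the sample. It therefore also applies when an option is reported because it ranks among the top few, or because its mean exceeds a fixed cutoff. Some restriction such as nonnegativity is unavoidable: without one there is no informative bound for a mean even in the absence of selection (Bahadur and Savage, 1956).

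To prove Proposition 2 we find bounded functions $f_i\ge0$, with $f_i$ not depending on $Y_i$, such that for every sample
$$\sum_i(Y_i-m)f_i\;\ge\;1\{p(m)\le\alpha\}-\alpha\,1\Big\{\sum_iY_i>c\Big\}. \tag{3}$$
The left side has nonpositive expectation. Leave-one-out sums of this kind, and the differential equation solved by $v$, come from Stein's method (Stein, 1972; Chen et al., 2011). There they normally yield an approximation with an error term. Here $U$ and $\tau$ are chosen so that every error has a favorable sign.

The product in $U$ is the betting wealth used by Waudby-Smith and Ramdas (2024), evaluated at negative bets. For finite-sample inference on a mean without selection, see also Gaffke (2005) and Ming et al. (2026). The contribution of Proposition 2 is the selection probability on its right side.

## C Upper Bounds for Bounded Outcomes

This section assumes that outcomes lie in $[0,1]$ and constructs an upper bound. Within this section, let $Y_i$ denote one minus the original outcome. Then $\theta$ wins if and only if $\sum_iY_i\in J$, where $J$ is either $(-\infty,n-c)$ or $(-\infty,n-c]$. The truncation is now from above.

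For $m\in(0,1)$, let $\bar B$ be the quantity $B$ of Section B computed with threshold zero, so that $t=-nm$. Define
$$\bar t=n-c-nm,\qquad\kappa=\sum_iY_i^2-nm^2-4n^{3/4},\qquad u(s;\kappa)=\int_0^{(\bar t-s)^+/\kappa}e^{-\lambda s-\lambda^2\kappa/2}\,d\lambda ,$$
with $u(s;\kappa)=\infty$ for $\kappa\le0$. Set
$$\bar U=\begin{cases}U&\text{if }\bar t>n^{3/4},\\ u(S-Y_{\max};\kappa)&\text{if }\bar t\le n^{3/4}\text{ and }S\ge-n^{3/4},\\ \infty&\text{otherwise.}\end{cases}$$
The first case ignores the truncation when it is remote. Let $\bar p(m)=\bar U/(\bar U+\bar B)$, with $\bar p(m)=1$ if $\bar U=\infty$, $\bar B=0$, or $m=1$. The upper bound for the original mean is
$$\hat\mu^+_\alpha=1-\inf\{m\in(0,1]:\bar p(m)>\alpha\}.$$

**Proposition 3**
Under Assumption 1 with outcomes in $[0,1]$,
$$Pr\{\hat\mu_\alpha^+<\mu(\theta)\mid\hat\theta=\theta\}\le\alpha\quad\text{whenever }Pr\{\hat\theta=\theta\}>0 .$$

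Hence $[\hat\mu_{\alpha/2},\hat\mu^+_{\alpha/2}]$ has conditional coverage at least $1-\alpha$ in finite samples.

## D Asymptotic Equivalence

This section shows that the finite-sample guarantees cost nothing to first order. The next assumption is used only for this comparison.

**Assumption 2**
$\mathcal P$ is a class of distributions on $[0,\infty)$ with variances at least $\sigma_0^2>0$ and with $\lim_{K\to\infty}\sup_{P\in\mathcal P}E_P[Y^21\{Y>K\}]=0$.

**Proposition 4**
Under Assumptions 1 and 2, for all $\varepsilon>0$,
$$\lim_{n\to\infty}\ \sup\ Pr\left\{\hat\theta=\theta,\ \sqrt n\,|\hat\mu_\alpha-\hat\mu^N_\alpha|>\varepsilon\right\}=0 .$$
The supremum is over $P_\theta\in\mathcal P$ and over the number, sample sizes, and distributions of the other options. If outcomes lie in $[0,1]$, the same holds for $\sqrt n\,|\hat\mu^+_\alpha-\hat\mu^N_{1-\alpha}|$.

Thus $\hat\mu_{1/2}$ is asymptotically equivalent to the median-unbiased estimator of AKM, while in every finite sample it overstates the winner's mean with conditional probability at most one half. For bounded outcomes, $[\hat\mu_{\alpha/2},\hat\mu^+_{\alpha/2}]$ is asymptotically equivalent to their equal-tailed interval.

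## E Optimal Expected Length

This section determines the cost of conditional coverage in terms of expected length. In the normal model that cost is infinite. Kivaranovic and Leeb (2021) show this for the equal-tailed interval, and Hoff and Tokdar (2025) show it for every interval that is valid given the winner and the unselected data. With bounded outcomes the cost is finite and can be computed to first order.

Consider $k\ge2$ options with $n$ outcomes each. Let $\mathcal C_n$ be the class of measurable, possibly randomized, confidence sets $CI$ satisfying
$$Pr\{\mu(\theta)\in CI\mid\hat\theta=\theta\}\ge1-\alpha$$
for all distributions on $[0,1]$ and all $\theta$ that win with positive probability. Write $|CI|$ for Lebesgue measure, and $e_k$ for the expected maximum of $k$ independent standard normal variables. With $\beta=\alpha/n$, define
$$CI^*=\left[\hat\mu_{\alpha-\beta},\ \bar Y+\sqrt{\frac{\log(1/\beta)}{2n}}\,\right]\cap[0,1].$$

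**Proposition 5**
$CI^*\in\mathcal C_n$ for all $n\ge2$. Suppose that all $k$ options have the same distribution $P$ on $[0,1]$, with variance $\sigma^2>0$. As $n\to\infty$, both $\inf_{CI\in\mathcal C_n}E|CI|$ and $E|CI^*|$ equal
$$(1+o(1))\,\frac{\sigma\,e_k\log(1/\alpha)}2\cdot\frac{\log n}{\sqrt n}.$$

The infimum allows procedures tailored to $P$, while $CI^*$ uses no knowledge of $P$. Hoeffding's inequality and a union bound give unconditional coverage with length $O(n^{-1/2})$. Conditioning on the winner therefore multiplies the expected length by a factor of order $\log n$.

## F Proofs

We first state and prove six lemmas, and then use them to prove the results of Sections A–E.

### F.1 Auxiliary Lemmas

**Lemma 1**
Let $z_i\in\mathbb R$, $u_i\in[0,\infty]$, and $v_i\in[0,\infty)$ for $i=1,\dots,n$. Suppose that $u_i\le u_j$ and $v_i\ge v_j$ whenever $z_i\le z_j$, and that $\sum_iz_iv_i\ge-1$. Let $g_i=\min\{\alpha v_i,(1-\alpha)u_i\}$.

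(i) $\sum_iz_ig_i\ge-\alpha$.

(ii) If $(1-\alpha)u_{i^*}\le\alpha v_{i^*}$ for an index $i^*$ maximizing $z_i$, and $\sum_iz_iu_i\ge1$, then $\sum_iz_ig_i\ge1-\alpha$.

**Lemma 2**
Let $\tau$ be any continuous positive function on $(-\infty,b]$. On this set $v(\cdot;\tau)$ is continuous, nonnegative, and nondecreasing, with $1+s\,v(s)>0$ and
$$\tau(s)v'(s)=1+s\,v(s)\quad\text{for }s>t. \tag{4}$$
If $\tau_1\le\tau_2$ are two such functions, then $v(\cdot;\tau_1)\ge v(\cdot;\tau_2)$.

The next three lemmas hold for every nonnegative sample. With $\tau$ as in (2), define
$$u_i=\int_0^\infty\prod_{j\ne i}(1-\lambda z_j)^+\,d\lambda,\qquad v_i=v(S-Y_i;\tau). \tag{5}$$
Then $U=u_{i^*}$ and $B=v_{i^*}$. If $z_i\le z_j$, comparing integrands gives $u_i\le u_j$, and Lemma 2 gives $v_i\ge v_j$.

**Lemma 3**
$\sum_iz_iv_i\ge-1$.

**Lemma 4**
If $U<\infty$, then $\sum_iz_iu_i\ge1$.

**Lemma 5**
Suppose that $s=S-Y_{\max}>t^+$, and let
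$$I=\frac{s^2-(t^+)^2}{2\{n\hat\sigma^2+S(\bar Y+m)\}}.$$
Then $U\le1/s$ and $B\ge(e^I-1)/s$. Consequently $p(m)\le e^{-I}$.

The last lemma concerns the setting of Proposition 5. For $\theta\ne\theta'$, let $H$ be the sum of the outcomes of $\theta$ minus the sum for $\theta'$. Let $A=\{\hat\theta=\theta\}$, and let $F\subseteq A$ be the event that $H>0$ and the sum for $\theta'$ strictly exceeds the sums of the remaining $k-2$ options. Set
$$q_n=\frac{e_k}{k(k-1)\sigma\sqrt n}.$$

**Lemma 6**
There is a constant $C$ such that $Pr\{A,H\le x\}\le C(x+1)/\sqrt n$ for all $x\ge0$. If $x_n\to\infty$ and $x_n/\sqrt n\to0$, then $Pr\{A,H\le x_n\}$ and $Pr\{F,H\le x_n\}$ both equal $(1+o(1))q_nx_n$.

### F.2 Proofs for Auxiliary Lemmas

**Proof of Lemma 1** Write $g_i=\rho_iv_i$, where $\rho_i=\min\{\alpha,(1-\alpha)u_i/v_i\}$ if $v_i>0$ and $\rho_i=\alpha$ otherwise. The $\rho_i$ lie in $[0,\alpha]$ and are nondecreasing in $z_i$. We can therefore choose $\rho\in[0,\alpha]$ with $\rho_i\le\rho$ when $z_i<0$ and $\rho_i\ge\rho$ when $z_i>0$. Then
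$$\sum_iz_ig_i\ge\rho\sum_iz_iv_i\ge-\alpha .$$
In case (ii), $(1-\alpha)u_i\le(1-\alpha)u_{i^*}\le\alpha v_{i^*}\le\alpha v_i$ for all $i$. Hence $g_i=(1-\alpha)u_i$, and the claim follows. □

**Proof of Lemma 2** Continuity and nonnegativity are clear, and differentiating the definition gives (4). For $s>t$ the function $h(s)=1+s\,v(s)$ satisfies
$$h'=v+sh/\tau\ge sh/\tau,\qquad h(t)=1.$$
Multiplying by an integrating factor shows that $h>0$, so $v'>0$ by (4). For $s\le t$ we have $v=0$ and $h=1$.

Next let $d=v(\cdot;\tau_1)-v(\cdot;\tau_2)$. Since $v'(\cdot;\tau_2)\ge0$, for $s>t$ we have
$$\tau_1d'\ge\tau_1v'(\cdot;\tau_1)-\tau_2v'(\cdot;\tau_2)=s\,d .$$
As $d(t)=0$, an integrating factor gives $d\ge0$. □

**Proof of Lemma 3** If $V=0$ the sum is zero, so suppose that $V>0$. Let $s_0=S-m$, so that $v_i=v(s_0-z_i)$. For $z_i\ne0$ define
$$N_i=\frac{v(s_0)-v(s_0-z_i)}{z_i}\ge0 .$$
Then $\sum_iz_iv_i=S\,v(s_0)-\sum_{i:z_i\ne0}z_i^2N_i$. It thus suffices to show that
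$$VN_i\le1+S\,v(s_0)\quad\text{for each }i\text{ with }z_i\ne0. \tag{6}$$
The right side is at least $1+s_0v(s_0)>0$, so we may assume that $N_i>0$.

Apply the mean value theorem on the part of the interval between $s_0$ and $s_0-z_i$ that lies above $t$. This gives a point $\xi>t$ in that interval with $v'(\xi)\ge N_i$. Because $z_i\ge-m$, we have $\xi\le S$.

If $z_i<0$, then $0\le v(\xi)-v(s_0)\le mN_i$. If $z_i>0$, then $0\le v(s_0)-v(\xi)\le Y_{\max}N_i$. Setting $a=m\xi^++Y_{\max}\xi^-$, in both cases
$$\xi\{v(\xi)-v(s_0)\}\le aN_i .$$
By (2), $\tau(\xi)\ge V+a$. Using (4),
$$(V+a)N_i\le\tau(\xi)v'(\xi)=1+\xi\,v(s_0)+\xi\{v(\xi)-v(s_0)\}\le1+S\,v(s_0)+aN_i ,$$
which gives (6). □

**Proof of Lemma 4** Since $U<\infty$, all $u_i$ are finite and $z_{i^*}>0$. Let $b=1/z_{i^*}$, and note that every factor $1-\lambda z_j$ is nonnegative on $[0,b]$. For $i\ne i^*$ the integrand of $u_i$ vanishes beyond $b$. For $i=i^*$, restricting the integral to $[0,b]$ can only reduce $z_iu_i$. Therefore
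$$\sum_iz_iu_i\ge\int_0^b\sum_iz_i\prod_{j\ne i}(1-\lambda z_j)\,d\lambda=-\int_0^b\frac d{d\lambda}\prod_j(1-\lambda z_j)\,d\lambda=1 .\qquad\square$$

**Proof of Lemma 5** From $(1-x)^+\le e^{-x}$ and $\sum_{j\ne i^*}z_j=s+m$ we obtain $U\le1/(s+m)$. For $0\le r\le S$,
$$\tau(r)\le V+2mS=n\hat\sigma^2+S(\bar Y+m).$$
Hence $\int_{t^+}^sx/\tau(x)\,dx\ge I$, and
$$B\ge\frac1s\int_{t^+}^s\frac r{\tau(r)}\exp\left(\int_r^s\frac x{\tau(x)}dx\right)dr=\frac1s\left\{\exp\left(\int_{t^+}^s\frac x{\tau(x)}dx\right)-1\right\}\ge\frac{e^I-1}s .\qquad\square$$

**Proof of Lemma 6** Condition on the sum $y$ for option $\theta'$, and let $y'$ be its standardized value. By the Berry–Esseen theorem, the sum for $\theta$ falls in $[y,y+x]$ with probability
$$\Phi\big(y'+x/(\sigma\sqrt n)\big)-\Phi(y')+O(n^{-1/2}),$$
uniformly in $y$ and $x$. The same holds for $(y,y+x]$. Since $H\ge0$ on $A$, this proves the first claim.

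For $x=x_n$ the display equals $x_n\{\phi(y')+o(1)\}/(\sigma\sqrt n)$. The probability that the remaining sums are all below $y$, and the probability that they are all at most $y+x_n$, both equal $\Phi(y')^{k-2}+o(1)$. These approximations are uniform in $y$. They evaluate $Pr\{F,H\le x_n\}$ and bound the larger probability $Pr\{A,H\le x_n\}$ from above. Averaging over $y$, both probabilities equal
$$\frac{x_n}{\sigma\sqrt n}\left\{\int\phi^2\Phi^{k-2}+o(1)\right\}.$$
Finally, integration by parts gives $e_k=k\int x\phi\Phi^{k-1}=k(k-1)\int\phi^2\Phi^{k-2}$. □

### F.3 Proofs for Results in Sections A–C

**Proof of Proposition 1** Let $P_0$ make both options Bernoulli with mean $0.99$. The true odds are $9$ and $1089$, against $99$ under $P_0$, so the likelihood ratio with respect to $P_0$ is proportional to $11^{-G}$. For any event $\mathcal E$ it follows that
$$Pr\{\mathcal E\mid G\ge1\}\le P_0\{\mathcal E\}/P_0\{G=1\}.$$
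The denominator is of order $n^{-1/2}$ by the local limit theorem. Hoeffding's inequality then shows that, conditional on $G\ge1$, both sample means converge in probability to $0.99$.

The normal hazard rate at $x$ exceeds $x$, so $\pi(T,D)\le e^{-D(T-D)}$. At $m=0.9$ we have $D(T-D)=G(c/n-0.9)/\hat\sigma^2$, where $G\ge1$ and $(c/n-0.9)/\hat\sigma^2\to_p0.09/0.0099>9$. Thus $\pi(T(0.9),D)<e^{-9}<\alpha$ with conditional probability tending to one. Since $\pi(T(m),D)$ is increasing in $m$, the result follows. □

**Proof of Proposition 2** Rewrite (2) as
$$\tau(r)=\sum_jY_j^2-nm^2-2mr+mr^++Y_{\max}r^- .$$
For each $r$ this is nondecreasing in every observation. Let $\tau_i$ be the same function computed after replacing $Y_i$ by $m$. Then $\tau_i\le\tau$ if $z_i>0$, and $\tau_i\ge\tau$ if $z_i<0$. Applying (2) to the modified sample also shows that $\tau_i(r)\ge2m^2$ for $r\le S-Y_i$. Define
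$$\tilde v_i=v(S-Y_i;\tau_i),\qquad f_i=\min\{\alpha\tilde v_i,(1-\alpha)u_i\}.$$

Because $S-Y_i=\sum_{j\ne i}Y_j-nm$, the variable $f_i$ does not depend on $Y_i$. It is also bounded. If $S-Y_i\ge0$, then $u_i\le1/m$, by $(1-x)^+\le e^{-x}$. If $S-Y_i<0$, the exponent in the definition of $\tilde v_i$ is nonpositive, so $\tilde v_i\le|t|/(2m^2)$. Hence
$$E[z_if_i]=E[z_i]\,E[f_i]\le0,$$
and it remains to prove (3).

If $\sum_iY_i\le c$, then $S-Y_i\le t$ for all $i$. In this case $f_i=0$ for all $i$ and $p(m)=1$, so both sides of (3) vanish.

Suppose that $\sum_iY_i>c$. By Lemma 2, $\tilde v_i\ge v_i$ when $z_i>0$ and $\tilde v_i\le v_i$ when $z_i<0$. Thus $z_if_i\ge z_ig_i$ for all $i$, where $g_i=\min\{\alpha v_i,(1-\alpha)u_i\}$. Lemma 3 and part (i) of Lemma 1 give $\sum_iz_ig_i\ge-\alpha$. If $p(m)\le\alpha$, then $U<\infty$ and $(1-\alpha)U\le\alpha B$, so Lemma 4 and part (ii) of Lemma 1 give $\sum_iz_ig_i\ge1-\alpha$. This proves (3). □

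**Proof of Corollary 1** If $\mu(\theta)=0$, all outcomes are zero and $\hat\mu_\alpha=0$. Otherwise $\hat\mu_\alpha>\mu(\theta)$ implies $p(\mu(\theta))\le\alpha$. Applying Proposition 2 conditional on the other samples and averaging,
$$Pr\{\hat\mu_\alpha>\mu(\theta),\hat\theta=\theta\}\le\alpha\,Pr\{G>0\}\le\alpha\,Pr\{\hat\theta=\theta\}.\qquad\square$$

**Proof of Proposition 3** Use the reflected outcomes of Section C, let $m$ be their mean, and condition on the other samples. If $m\in\{0,1\}$ the bound cannot fail, so let $m\in(0,1)$. It suffices to find bounded $f_i$, not depending on $Y_i$, with
$$\sum_iz_if_i\ge\big(1\{\bar p(m)\le\alpha\}-\alpha\big)\,1\Big\{\sum_iY_i\in J\Big\}. \tag{7}$$

Take $v_i$ and $\tilde v_i$ as before, with $t=-nm$. Note that $\bar t$ is fixed given the other samples. If $\bar t>n^{3/4}$, let $\tilde u_i=u_i$ be as in (5). Otherwise let
$$u_i=u(S-Y_i;\kappa),\qquad\tilde u_i=u(S-Y_i;\kappa-Y_i^2+m^2).$$
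The function $u$ is nonincreasing in both arguments. In either case, therefore, $u_i$ is nondecreasing in $z_i$, with $\tilde u_i\ge u_i$ for $z_i>0$ and $\tilde u_i\le u_i$ for $z_i<0$. Define
$$f_i=\chi_i\min\{\alpha\tilde v_i,(1-\alpha)\tilde u_i\},\qquad\chi_i=1\Big\{m+\sum_{j\ne i}Y_j\in J\Big\}.$$
This does not depend on $Y_i$. It is bounded because the outcomes are bounded and $\tau_i\ge2m^2$ on the range of integration.

If $\sum_iY_i\notin J$, then $\chi_i=0$ whenever $z_i<0$, so (7) holds. If $\sum_iY_i\in J$, then $\chi_i=1$ whenever $z_i>0$, so $z_if_i\ge z_ig_i$ for all $i$, with $g_i$ as in Lemma 1. By Lemmas 1 and 3, it remains to show that $\sum_iz_iu_i\ge1$ when $\sum_iY_i\in J$ and $\bar p(m)\le\alpha$. For $\bar t>n^{3/4}$ this is Lemma 4.

In the remaining case $\kappa>0$ and $-n^{3/4}\le S\le\bar t\le n^{3/4}$. Since $\kappa=V+2mS-4n^{3/4}$,
$$\kappa+|\xi|\le V\quad\text{for all }\xi\in[S-1,S].$$
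For $s<\bar t$, a change of variables gives $u(s)=\kappa^{-1}\int_s^{\bar t}e^{(s^2-r^2)/(2\kappa)}dr$, so $-\kappa u'(s)=1-s\,u(s)$. Let $s_0=S-m$, and for $z_i\ne0$ let $N_i=\{u(s_0-z_i)-u(s_0)\}/z_i\ge0$. By the mean value theorem, $N_i=-u'(\xi)$ for some $\xi$ between $s_0$ and $s_0-z_i$. Then $\xi\in[S-1,S]$ and $|u(\xi)-u(s_0)|\le N_i$, so
$$\kappa N_i=1-\xi\,u(\xi)\ge1-S\,u(s_0)-|\xi|N_i .$$
Hence $VN_i\ge1-S\,u(s_0)$, and
$$\sum_iz_iu_i=S\,u(s_0)+\sum_{i:z_i\ne0}z_i^2N_i\ge1 .\qquad\square$$

### F.4 Proofs for Results in Sections D and E

**Proof of Proposition 4** Take any sequence of distributions satisfying the assumptions. By Assumption 2, the means and variances of $P_\theta$ are bounded away from zero and infinity. Uniform integrability also implies that $\bar Y$ and $\hat\sigma^2$ are consistent, that $Y_{\max}/\sqrt n\to_p0$, and that the Lindeberg central limit theorem applies. Since $c$ is independent of the sample, for each $\eta>0$,
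$$Pr\{0\le G<\eta\sqrt n\}\le\eta/\sigma_0+o(1).$$

It therefore suffices to prove $\sqrt n(\hat\mu_\alpha-\hat\mu^N_\alpha)\to0$ along deterministic sequences of samples for which $\bar Y$ and $\hat\sigma$ are bounded away from zero and infinity, $Y_{\max}/\sqrt n\to0$, and $D\ge d$ for some $d\in(0,1]$. Passing to a subsequence, assume that $D\to D_\infty\in[d,\infty]$. Let $w=\hat\sigma\sqrt n$, so that $S=wT(m)$.

*Nearby values of $m$.* Suppose that $T(m_n)\to T\in\mathbb R$. Then $V/w^2\to1$ and $\max_j|z_j|/w\to0$, so
$$\prod_{j\ne i^*}(1-\lambda z_j/w)^+\to e^{-\lambda T-\lambda^2/2}$$
locally uniformly in $\lambda$. The left side is log-concave and equals one at zero. If the limit is below $e^{-1}$ at $\lambda_0$, the left side is thus eventually at most $e^{-\lambda/\lambda_0}$ for all $\lambda\ge\lambda_0$. Dominated convergence gives
$$wU\to\{1-\Phi(T)\}/\phi(T).$$

Next, $\tau(wx)/w^2\to1$ locally uniformly in $x$. With $s=S-Y_{\max}$ we have $s/w\to T$ and $t/w\to T-D_\infty$. For $K>|T|$, the part of the integral defining $wB$ that comes from $r<-Kw$ is at most
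$$\frac1K\int_{-\infty}^{-Kw}\frac{-r}{\tau(r)}\exp\left(\int_r^s\frac x{\tau(x)}dx\right)dr\le\frac1K\exp\left(\int_{-Kw}^s\frac x{\tau(x)}dx\right)\to\frac{e^{(T^2-K^2)/2}}K .$$
This limit vanishes as $K\to\infty$, so
$$wB\to\{\Phi(T)-\Phi(T-D_\infty)\}/\phi(T).$$
We conclude that $p(m)-\pi(T(m),D_\infty)\to0$, uniformly over $m$ with $T(m)$ in any compact set.

*Distant values of $m$.* Fix $K\ge1$ and consider all $m>0$ with $T(m)\ge K$. For large $n$ we have $s\ge S/2$ and $s-t^+=\min\{G,S\}-Y_{\max}\ge dw/2$. The exponent in Lemma 5 then satisfies
$$I\ge\frac{d\,wS}{8(w^2+2\bar YS)}\ge\frac{dK}{8(1+2\bar YK/w)}\to\frac{dK}8 .$$
If $K$ is large enough, then eventually $p(m)\le\alpha$ for all these $m$.

The function $\pi$ is continuous on $\mathbb R\times(0,\infty]$. It decreases strictly from one to zero in $T$, because the normal hazard rate is increasing and unbounded. Hence $T(\hat\mu_\alpha)$ and $T(\hat\mu_\alpha^N)$ both converge to the unique root of $\pi(T,D_\infty)=\alpha$. This proves the first claim.

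*The upper bound.* Argue in the same way for the reflected outcomes, for which $\bar t=S+G$. Suppose that $T(m_n)\to T$, so that $t/w\to-\infty$ and $w\bar B\to\Phi(T)/\phi(T)$. Along a subsequence with $\bar t>n^{3/4}$ we must have $D_\infty=\infty$. Along a subsequence with $\bar t\le n^{3/4}$ we use $\kappa/w^2\to1$. In both cases
$$w\bar U\to\{\Phi(T+D_\infty)-\Phi(T)\}/\phi(T),$$
so $\bar p(m_n)\to1-\pi(-T,D_\infty)$. For $T(m)\ge K$ we eventually have $\kappa\ge w^2-4n^{3/4}>0$, and so $\bar U\le1/s$. The bound on distant values therefore applies unchanged. Since reflection reverses the sign of $T$, the second claim follows. □

**Proof of Proposition 5** We prove coverage, the upper bound on length, and the lower bound in turn.

*Coverage.* By Corollary 1, the lower endpoint fails with conditional probability at most $\alpha-\beta$. Given the other samples, winning is an increasing event in $\sum_iY_i$, while failure of the upper endpoint is a decreasing event. Two such events are negatively correlated. By Hoeffding's inequality, the upper endpoint therefore fails with conditional probability at most $\beta$. Thus $CI^*\in\mathcal C_n$.

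*Upper bound.* Let $L_n=\log\{1/(\alpha-\beta)\}$, which converges to $L=\log(1/\alpha)$. We claim that for every $g\in(1+2L_n,G]$,
$$\bar Y-\hat\mu_{\alpha-\beta}\le\frac{L_n\hat\sigma^2+g^2/n}{g-1-2L_n}. \tag{8}$$
Indeed, suppose that $m>0$ and that $S/n$ is at least the right side of (8). Then $S\ge g$, $t^+\le S-g$, and $s\ge S-1$. The exponent in Lemma 5 is at least
$$\frac{(g-1)(S-g)}{n\hat\sigma^2+2S}\ge L_n,$$
so $p(m)\le\alpha-\beta$. This proves (8).

Now let $G$ and $\hat\sigma^2$ refer to the winner, and set $g_n=\sqrt{\log n}$. Lemma 6 gives $Pr\{G\le g_n\}=O(g_n/\sqrt n)$. For fixed $\eta>0$, the event $\hat\sigma^2>\sigma^2+\eta$ has exponentially small probability. On these two events we use $|CI^*|\le1$. Otherwise we apply (8) with $g=\min\{G,\sqrt n\}$. Together these bounds give
$$E|CI^*|\le(1+o(1))L(\sigma^2+\eta)\,E\big[G^{-1}1\{G>g_n\}\big]+O\big(\sqrt{(\log n)/n}\big).$$
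The expectation on the right is at most $\int_{g_n}^\infty Pr\{G\le x\}x^{-2}dx$. Sum the bounds of Lemma 6 over the $k(k-1)$ ordered pairs of options. The range $[g_n,\sqrt n/\log n]$ contributes at most
$$(1+o(1))\frac{e_k}{\sigma\sqrt n}\cdot\frac{\log n}2 .$$
The range $[\sqrt n/\log n,\sqrt n]$ contributes $O(n^{-1/2}\log\log n)$, and the rest contributes at most $n^{-1/2}$. Letting $\eta\to0$ gives the upper bound.

*Lower bound.* Take any $CI\in\mathcal C_n$ and any ordered pair $(\theta,\theta')$. For
$$\lambda\in\Lambda_n=\big[(\log n)/\sqrt n,\ 1/\log n\big],$$
consider the alternative under which $\theta$ has distribution proportional to $e^{-\lambda y}P(dy)$, $\theta'$ has distribution proportional to $e^{\lambda y}P(dy)$, and the other options are unchanged. Let $\mu_\lambda$ be the mean of $\theta$ under this alternative. The likelihood ratio is proportional to $e^{-\lambda H}$. Conditional coverage under the alternative thus implies
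$$E\big[e^{-\lambda H}1_A1\{\mu_\lambda\in CI\}\big]\ge(1-\alpha)E\big[e^{-\lambda H}1_A\big], \tag{9}$$
where all expectations are taken under the common distribution $P$.

Let $h(x)$ be either $e^{-x}$ or $(e^{-x}-\alpha)^+$, and let $\mathcal E$ be either $A$ or $F$. Lemma 6 and dominated convergence give
$$E[h(\lambda H)1_{\mathcal E}]=\int_0^\infty-h'(x)\,Pr\{\mathcal E,H\le x/\lambda\}\,dx=\frac{q_n}\lambda\left\{\int_0^\infty h(x)\,dx+o(1)\right\}.$$
This holds along every sequence $\lambda_n\in\Lambda_n$, and hence uniformly on $\Lambda_n$. The two integrals of $h$ equal $1$ and $1-\alpha-\alpha L$. In particular, $E[e^{-\lambda H}1_{A\setminus F}]=o(q_n/\lambda)$. Substituting $e^{-\lambda H}\le\alpha+(e^{-\lambda H}-\alpha)^+$ on $F$ into the left side of (9),
$$(1-\alpha-o(1))\frac{q_n}\lambda\le\alpha\,Pr\{F,\mu_\lambda\in CI\}+(1-\alpha-\alpha L)\frac{q_n}\lambda .$$
Therefore $Pr\{F,\mu_\lambda\in CI\}\ge(L-o(1))q_n/\lambda$.

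The events $F$ are disjoint across ordered pairs, and $\mu_\lambda$ does not depend on the pair. Summing,
$$Pr\{\mu_\lambda\in CI\}\ge(1-o(1))\frac{L\,e_k}{\lambda\sigma\sqrt n},$$
uniformly over $\lambda\in\Lambda_n$ and $CI\in\mathcal C_n$. The derivative $-d\mu_\lambda/d\lambda$ is the variance of the tilted distribution, which converges to $\sigma^2$ uniformly on $\Lambda_n$. Writing expected length as integrated coverage probability, as in Pratt (1961),
$$E|CI|=\int Pr\{m\in CI\}\,dm\ge(1-o(1))\frac{L\,e_k\sigma}{\sqrt n}\int_{\Lambda_n}\frac{d\lambda}\lambda=(1-o(1))\frac{\sigma e_kL}2\cdot\frac{\log n}{\sqrt n}.\qquad\square$$
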